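# PINE: A Proper, Instance-optimal, Nonparametric Estimator of Multivariate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard part of estimating a density by histograms or piecewise polynomials is choosing the partition. We present PINE, an algorithm that chooses among all axis-parallel decision trees on $\mathbb R^m$, of any size and with any thresholds. PINE is: proper, as it outputs one tree with a polynomial in each leaf; instance-optimal, as for every density and sample size $n$ its expected $\ell_1$ error is $O(\sqrt m\,(R+n^{-1/2}))$, where $R$ is the error of the best tree histogram for that density, and the order $\sqrt m$ cannot be improved; and efficient, running in polynomial time for fixed dimension and degree. Thus in $\ell_1$, unlike in squared loss, ideal spatial adaptation has no logarithmic price in any dimension. On the line, PINE even competes with an oracle that chooses its bins after seeing both the density and the samples. The main tool is a logarithm-free uniform deviation inequality for nested sets.

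## 1 Introduction

### 1.1 Background

Let $X_1,\dots,X_n$ be independent samples from a distribution $P$ with an unknown density $f$ on $\mathbb R^m$, and let $P_n$ be their empirical distribution. We measure an estimate $\hat f$ by the $\ell_1$ distance $\|\hat f-f\|$, and write $\|\cdot\|_A$ for the $\ell_1$ norm on a set $A$.

A *box* is a product of $m$ intervals. A *tree partition* is obtained from $\mathbb R^m$ by finitely many cuts. Each cut divides one cell, along $\{x_j<\theta\}$ or $\{x_j\le\theta\}$, into two boxes with nonempty interiors. For $m=1$ these are all the finite partitions into nondegenerate intervals.

The *histogram* $h_\pi$ of a partition $\pi$ equals $P_n(A)/\mathrm{vol}(A)$ on each cell $A$, and is zero on unbounded cells. An oracle that knows $f$ can attain
$$R_n(f)=\inf_\pi\ \mathbb E\|h_\pi-f\|,$$
where the infimum is over tree partitions. An ideal estimator would do about as well on every $f$.

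There are reasons to doubt that one exists. Under squared loss, imitating an oracle that knows which coefficients of a signal to keep costs a factor of order $\log n$ [1]. In $\ell_1$, a global kernel bandwidth can be tuned within a constant factor of the best one [2], but a location-dependent bandwidth cannot [3].

Most guarantees for adaptive partitions charge $\sqrt{t/n}$ or more for $t$ cells [4, 5, 6]. The oracle pays only about $\sum_A\sqrt{P(A)/n}$, which can be polynomially smaller. SURF [7] has a guarantee of this finer form, but only on the line and with an extra factor $\sqrt{\log n}$. This suggests two questions.

- **Q1:** Can a multivariate partition be chosen from the data, in polynomial time, so that the loss relative to $R_n(f)$ is bounded over all $f$ and $n$? How does this loss depend on the dimension?
- **Q2:** Practical binning rules look at the samples, so $R_n(f)$ does not lower bound their error. Can one estimator compete with all such rules on every density?

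PINE settles Q1 in every dimension and answers Q2 positively on the line.

Section 2 gives the deviation inequalities, and Section 3 describes the algorithm. Section 4 treats the oracle that sees the samples. Section 5 compares the guarantees with earlier ones. All proofs are in the appendix.

### 1.2 Relation to Prior Work

The closest work is SURF [7], which merges statistically equivalent blocks [8] on the line. Its Theorem 2 is the model for our Theorem 1. TURF [5] brings the univariate approximation factor arbitrarily close to the optimal 2, and [6] learns multivariate histograms in near-linear time. Both measure complexity by the number of pieces.

For decreasing densities, Birgé [9] showed that the Grenander estimator performs about as well as the best variable-width histogram. Devroye and Lugosi [10] select the bin widths of regular multivariate histograms. Oracle inequalities for trees, such as [11, 12], carry logarithmic factors. So do the generalization bounds of [13, 14], which already weigh a leaf by the square root of its mass. Uniform laws over data-dependent partitions were developed in [15]. To our knowledge, no earlier estimator is within a bounded factor of the best tree histogram on all densities.

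Several ingredients are borrowed. We compare estimates by an antisymmetric Scheffé test, as in Baraud [16]. For finite classes, randomized selection appears in [17], and fast optimal selection in [18, 19]. Our class is exponentially large, so we solve a zero-sum game over a compact polytope, in the manner of dueling algorithms [20]. The oracle in Q2 is a continuous analogue of the natural oracle of Orlitsky and Suresh [21].

### 1.3 Main Results

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. Let $\mathrm{OPT}_{A,d}(f)$ be the least value of $\|f-p\|_A$ over polynomials $p$ of degree at most $d$. Define
$$D_d=m+\binom{m+d}{d},\qquad \varphi_D(u)=\min\Big\{u,\sqrt{Du/n}\Big\}.$$
For $d\ge1$, $D_d$ is at most twice the number of coefficients. PINE is randomized, and expectations include its randomness.

**Theorem 1.** *Given $n$ samples from any density $f$ on $\mathbb R^m$ and a maximal degree $d$, PINE outputs a piecewise polynomial $\hat f$ on a tree partition such that*
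$$\mathbb E\|\hat f-f\|\le\inf_\pi\sum_{A\in\pi}\ \min_{0\le d'\le d}\Big(3\,\mathrm{OPT}_{A,d'}(f)+C\varphi_{D_{d'}}(P(A))\Big).$$
*For fixed $m$ and $d$, it uses $n^{O(D_d)}$ arithmetic operations.*

The size, depth and thresholds of $\pi$ are unrestricted, and each cell has its own degree. Nothing is assumed about the support, tails or boundedness of $f$.

The next theorem answers Q1. Let $\rho_n(f)=R_n(f)+n^{-1/2}$.

**Theorem 2.**

*(a) With $d=0$, PINE selects a tree partition $\hat\pi$ such that $\mathbb E\|h_{\hat\pi}-f\|\le C\sqrt m\,\rho_n(f)$ for all $f$ and $n$.*

*(b) For every $n\ge m$ and every estimator $\tilde f$, some $f$ has $\mathbb E\|\tilde f-f\|\ge c\sqrt m\,\rho_n(f)$.*

*(c) For every $f$ and $n$, every estimator has expected error at least $c\rho_n(f)$ at some density $g$ with $\|g-f\|\le C\rho_n(f)$ and $\rho_n(g)\le C\rho_n(f)$.*

The price of not knowing the best tree is therefore $\Theta(\sqrt m)$ at every sample size $n\ge m$. In fixed dimension, (a) and (c) identify $\rho_n(f)$ as a local minimax rate at every $f$.

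For Q2, let $m=1$. Given the samples, call an integrable function *natural of degree $d$* if, for some tree partition, it is a polynomial of degree at most $d$ on every cell and has integral $P_n(A)$ on every bounded cell $A$. Let $\mathcal H_d$ be the infimum of $\|g-f\|$ over all such $g$. In particular,
$$\mathcal H_0=\inf_\pi\|h_\pi-f\|$$
lower bounds, sample by sample, the error of every binning rule, even one that knows $f$.

**Theorem 3.** *For $m=1$ and all $f,n,d$,*
$$\mathbb E\|\hat f-f\|\le C\sqrt{d+1}\,\big(\mathbb E\,\mathcal H_d+n^{-1/2}\big).$$
*For $d=0$, the same bound holds for $\mathbb E\|h_{\hat\pi}-f\|$ and for $R_n(f)$.*

The upper bounds stem from a fact of independent interest. In fixed dimension, no data-dependent tree has much more noise than a fixed partition with the same cell masses.

**Theorem 4.** *For any distribution $P$ on $\mathbb R^m$, with probability at least $1-\delta$, all tree partitions $\pi$ satisfy*
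$$\sum_{A\in\pi}|P_n(A)-P(A)|\le C\sum_{A\in\pi}\varphi_m(P(A))+\sqrt{\frac{2\log(1/\delta)}{n}}.$$

Treating a binary label as one more coordinate, the same expression bounds the gap between training and test error for all decision-tree classifiers simultaneously.

## 2 Boxes and Partitions

In this section $P$ need not have a density. Let $\nu=P_n-P$ and $Q=P_n+P$. We make the usual measurability assumption on suprema.

Over a class of VC dimension $V$, sets of mass $u$ can deviate by $\sqrt{Vu\log(1/u)/n}$. The logarithm pays for locating the set. The next lemma shows that it disappears from the total when sets are located gradually.

Given classes $\mathcal A_0,\mathcal A_1,\dots$, a *chain* consists of sets $U_0\supseteq U_1\supseteq\dots\supseteq U_K$ and $B_k\subseteq U_k$, where $U_0$ is the whole space and $U_k,B_k\in\mathcal A_k$.

**Lemma 5.** *Suppose $\mathrm{VC}(\mathcal A_k)\le v2^k$ for all $k$, where $v\ge1$. There is a random variable $\xi_0\ge0$ with $\mathbb E\xi_0\le C/\sqrt n$ such that all chains satisfy*
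$$\sum_k|\nu(B_k)|\le C\sum_k\sqrt{v2^kQ(U_k)/n}+\xi_0 .$$

Partitions yield chains because their small cells lie in the region left uncovered by their large ones.

A *model* $M$ is a finite collection of boxes that lie in distinct cells of some tree partition, each box $A$ carrying a degree $d_A$. Write $D_A=D_{d_A}$, and call $D(M)=\sum_AD_A$ the *weight* of $M$. Let $O_M$ be the region outside all its boxes. A function *fits* $M$ if it is a polynomial of degree at most $d_A$ on each $A$ and vanishes on $O_M$.

Let $\mathcal Y_t$ be the class of sets $\{g>g'\}$, where $g$ and $g'$ each fit a model of weight at most $t$.

**Lemma 6.** $\mathrm{VC}(\mathcal Y_t)\le Ct$ *for every integer $t\ge1$.*

For a measure $\mu$, the *cost* of $M$ is
$$\kappa_\mu(M)=S_\mu(M)+\mu(O_M)+\frac{D(M)}n,\qquad\text{where}\quad S_\mu(M)=\sum_{A\in M}\sqrt{\frac{D_A\,\mu(A)}n}.$$
We abbreviate the empirical cost $\kappa_{P_n}$ by $\kappa$.

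**Lemma 7.** *There are an absolute constant $C_0\ge1$ and a random variable $\xi\ge0$ with $\mathbb E\xi\le C/\sqrt n$ such that the following hold for all models $M,M'$.*

*(a) If $g$ fits $M$ and $g'$ fits $M'$, then $\big|\int\mathrm{sgn}(g-g')\,d\nu\big|\le C_0(\kappa(M)+\kappa(M'))+\xi$.*

*(b) For both $\mu=P$ and $\mu=P_n$, $\ \sum_{A\in M}|\nu(A)|\le C_0\kappa_\mu(M)+\xi$.*

The costs in (a) add, although overlaying two trees can multiply their numbers of cells.

## 3 The Compare and Mix Routines

Almost surely, the samples are distinct in each coordinate. A *block* is a closed, possibly degenerate box $\prod_j[a_j,b_j]$ in which $a_j$ and $b_j$ are $j$th coordinates of samples. There are at most $n^{2m}$ blocks, and the largest is the *root*. To *split* a block, remove from it the open slab between two consecutive sample values of one coordinate, leaving two blocks.

For each degree $d'\le d$, take an $n^{-2}$-cover in $\ell_1$ of the polynomials on the unit cube that have degree at most $d'$ and norm at most 2. A grid of bounded coefficients gives such a cover, of size $n^{O(D_d)}$ for fixed $m$ and $d$. Transfer it to each block of positive volume by the rescaling that preserves the $\ell_1$ norm.

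A *plan* splits the root recursively. It leaves each final block blank, or labels it with a degree and a polynomial from the corresponding cover.

Cutting through the middle of every removed slab shows that the labeled blocks form a model. Carving out each labeled block by $2m$ more cuts gives a tree partition that has these blocks among its cells. We identify a plan with its piecewise polynomial $g$, which is zero outside the labeled blocks, and write $\kappa(g)$ for the cost of its model.

### 3.1 The COMP Routine

For two plans, let
$$\Gamma(g,g')=\int\mathrm{sgn}(g-g')\,dP_n-\int\mathrm{sgn}(g-g')\,\frac{g+g'}2\,dx,$$
$$\mathrm{COMP}(g,g')=\Gamma(g,g')-2C_0\kappa(g)+2C_0\kappa(g').$$
A positive value favors $g$. There may be no plan that beats all others. However, COMP is antisymmetric, so the zero-sum game it defines has value zero. Hence some distribution over plans is, on average, beaten by no plan.

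### 3.2 The MIX Routine

There are exponentially many plans. Yet COMP is affine in the incidence vector of each plan, and the convex hull of these vectors has a short description. MIX uses this to solve the game by one linear program.

**Lemma 8.** *For fixed $m$ and $d$, in $n^{O(D_d)}$ operations MIX draws a random plan $\hat f$ such that, given the samples, $\mathbb E_{\hat f}\,\mathrm{COMP}(g,\hat f)\le2/n$ for every plan $g$.*

PINE outputs this $\hat f$ and its tree partition $\hat\pi$. The game controls both the error and the cost of the output.

**Lemma 9.** *Given the samples, every plan $g$ satisfies*
$$\mathbb E_{\hat f}\big[\|\hat f-f\|+2C_0\kappa(\hat f)\big]\le3\|g-f\|+6C_0\kappa(g)+2\xi+4/n .$$

## 4 The Hindsight Oracle

Let $m=1$. The oracle of Theorem 3 can place its breakpoints where the empirical and true distribution functions agree, so that many bins carry no noise. We show that it cannot do so while keeping its bias small.

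Let $F$ be the distribution function of $f$. For $z\in[0,1]$, let
$$G(z)=\tfrac1n\,\big|\{i:F(X_i)<z\}\big|-z .$$
For a set $Z=\{0=z_0<\dots<z_r=1\}$, define its *noise* $N(Z)=\sum_i|G(z_i)-G(z_{i-1})|$.

Let $J=\lfloor\log_2n\rfloor$. A *node* is a dyadic interval $u=[a,b)\subseteq[0,1)$ of length $|u|\ge2^{-J}$. A *subtree* is a possibly empty set of nodes closed under taking parents. The nodes that meet $Z$ form a subtree $T(Z)$. Put
$$s_u=\sqrt{|u|/n},\qquad b_u=\mathrm{OPT}_{F^{-1}(u),d}(f).$$
For a set of nodes $T$, let $s(T)=\sum_{u\in T}s_u$. For a subtree $T$, let $b(T)$ be the sum of $b_u$ over the maximal nodes outside $T$. The deterministic quantity
$$\Phi=\min_{\text{subtrees }T}\ \big(s(T)+b(T)\big)$$
controls the bound in Theorem 1. The next lemma spreads $\Phi$ over subtrees that a partition cannot miss without incurring bias.

**Lemma 10.** *There are subtrees $T_\lambda$, piecewise constant in $\lambda\in(0,1)$, such that*
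$$\int_0^1s(T_\lambda)\,d\lambda=\Phi,\qquad\text{and}\qquad\int_0^1s(T_\lambda\setminus T)\,d\lambda\le b(T)\ \text{ for every subtree }T.$$

A set that meets most of a fixed subtree, on the other hand, must have large noise.

**Lemma 11.** *For every fixed subtree $T_0$ there is a function $W$ of the samples such that $\mathbb EW\ge c\,s(T_0)-C/\sqrt n$ and, for all $Z$ simultaneously,*
$$W\le N(Z)+C\,s\big(T_0\setminus T(Z)\big).$$

## 5 Comparison

The table omits constants in the statistical terms, and $t$ denotes the number of cells.

| Estimator | Setting | Factor | Statistical term | Time |
|---|---|---|---|---|
| SURF [7] | $m=1$, $d\le8$ | $<3$ | $\sum_A\sqrt{(d+1)P_n(A)\log n/n}$ | near-linear |
| TURF [5] | $m=1$ | $2+\gamma$ | $\sqrt{t(d+1)/n}$, plus $\sqrt{\log n/n}$ for unknown $t$ | near-linear |
| [6] | fixed $m$, $d=0$, any boxes | $\le11$ | $\sqrt{t\log^{O(m)}n/n}$ | near-linear |
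| PINE | any $m$ and $d$, trees | 3 | $\sum_A\varphi_{D_A}(P(A))$ | polynomial for fixed $m,d$ |

By Cauchy–Schwarz, the statistical term of PINE never exceeds $\sqrt{tD_d/n}$, and it can be far smaller. Let $f$ be proportional to $i^{-3}$ on $[2i,2i+1]$ for $i\ge1$, and zero elsewhere. Its best $t$-piece constant approximation has error of order $t^{-2}$, so bounds that count pieces give at best $n^{-2/5}$. Theorem 1 gives $O(n^{-1/2})$.

The term $n^{-1/2}$ in Theorems 2(a) and 3 cannot be replaced by $o(n^{-1/2})$. The uniform density on $[0,1]$ has $R_n=0$. If an estimator has error $o(n^{-1/2})$ there, then by contiguity, for any fixed $K$, it has error at least $(K-o(1))/\sqrt n$ at a two-step density at distance $K/\sqrt n$. That density has $R_n\le n^{-1/2}$.

On the line, SURF and TURF are faster than PINE and have smaller approximation factors. We have not optimized constants or run experiments. We do not know whether Theorem 3 holds for all trees when $m\ge2$. It does give an estimator on $[0,1]^m$ that competes with histograms on dyadic cubes chosen in hindsight, with a constant independent of $m$. Indeed, interleaving binary digits preserves volume and maps such cubes to intervals.

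## References

[1] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

[2] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[3] L. Devroye and G. Lugosi. Variable kernel estimates: on the impossibility of tuning the parameters. *High Dimensional Probability II*, 2000.

[4] J. Acharya, I. Diakonikolas, J. Li and L. Schmidt. Sample-optimal density estimation in nearly-linear time. *SODA*, 2017.

[5] Y. Hao, A. Jain, A. Orlitsky and V. Ravindrakumar. TURF: A two-factor, universal, robust, fast distribution learning algorithm. *ICML*, 2022.

[6] I. Diakonikolas, J. Li and L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. *COLT*, 2018.

[7] Y. Hao, A. Jain, A. Orlitsky and V. Ravindrakumar. SURF: A simple, universal, robust, fast distribution learning algorithm. *NeurIPS*, 2020.

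[8] J. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions. *Ann. Math. Statist.*, 1947.

[9] L. Birgé. The Grenander estimator: a nonasymptotic approach. *Ann. Statist.*, 1989.

[10] L. Devroye and G. Lugosi. Bin width selection in multivariate histograms by the combinatorial method. *Test*, 2004.

[11] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.

[12] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

[13] Y. Mansour and D. McAllester. Generalization bounds for decision trees. *COLT*, 2000.

[14] C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory*, 2006.

[15] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, 1996.

[16] Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields*, 2021.

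[17] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

[18] S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[19] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

[20] N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite and M. Tennenholtz. Dueling algorithms. *STOC*, 2011.

[21] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good-Turing good. *NeurIPS*, 2015.

[22] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[23] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

## Appendix A. Introduction

We use two elementary facts. First, $\varphi_D(u)\ge u/\sqrt n$ for $u\le1$. Hence every partition satisfies
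$$\sum_A\varphi_{D_A}(P(A))\ge\sum_A\varphi_1(P(A))\ge n^{-1/2}.\tag{1}$$

Second, a centered binomial $Y$ of variance $\sigma^2$ has $\mathbb EY^4\le\sigma^2+3\sigma^4$. Hölder's inequality then gives $\mathbb E|Y|\ge\sigma^2/\sqrt{1+3\sigma^2}$. Consequently
$$c\,\varphi_1(P(A))\le\mathbb E|\nu(A)|\le2\varphi_1(P(A)),\tag{2}$$
where the lower bound requires $P(A)\le1/2$ and the upper bound always holds.

### A.1 Proof of Theorem 1

Fix $\pi$, degrees $d_A\le d$, and polynomials $p_A$ attaining $\mathrm{OPT}_{A,d_A}(f)$. Comparison with the zero polynomial gives $\|p_A\|_A\le2$. Call $A$ *heavy* if $P(A)\ge D_A/n$, and *light* otherwise. Then $\varphi_{D_A}(P(A))$ equals $P(A)$ for light cells, and equals $\sqrt{D_AP(A)/n}\ge D_A/n$ for heavy cells.

Let $\hat A\subseteq A$ be the bounding box of the samples in $A$. An additional sample falls in $A\setminus\hat A$ only if it is extreme in some coordinate among those of the $n+1$ samples that lie in $A$. By exchangeability,
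$$\mathbb EP(A\setminus\hat A)\le2m/(n+1).$$

Build a plan $g$ by following the cuts of $\pi$ and then trimming to the blocks $\hat A$. If $A$ is heavy and holds at least two samples, label $\hat A$ with degree $d_A$ and the cover element nearest to $p_A$. Leave everything else blank. There are at most $n$ labels, so
$$\|g-f\|\le\sum_{\text{heavy}}\big(\mathrm{OPT}_{A,d_A}(f)+P(A\setminus\hat A)\big)+\sum_{\text{light}}P(A)+\frac1n,$$
$$\kappa(g)\le\sum_{\text{heavy}}\Big(\sqrt{\frac{D_AP_n(A)}n}+\frac{D_A+1}n\Big)+\sum_{\text{light}}P_n(A).$$
Insert these in Lemma 9 and take expectations. Jensen's inequality and (1) give
$$\mathbb E\big[\|\hat f-f\|+\kappa(\hat f)\big]\le\sum_{A\in\pi}\Big(3\,\mathrm{OPT}_{A,d_A}(f)+C\varphi_{D_A}(P(A))\Big).\tag{3}$$
Lemma 8 gives the running time. ∎

### A.2 Proof of Theorem 2

Let $\Psi(f)=\inf_\pi\sum_A\big(\mathrm{OPT}_{A,0}(f)+\varphi_1(P(A))\big)$. On a bounded cell,
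$$\max\{\mathrm{OPT}_{A,0}(f),|\nu(A)|\}\le\|h_\pi-f\|_A\le2\,\mathrm{OPT}_{A,0}(f)+|\nu(A)|.$$
On an unbounded cell, $\|h_\pi-f\|_A=P(A)=\mathrm{OPT}_{A,0}(f)$. At most one cell has mass above $1/2$, so (1) and (2) give
$$c\Psi(f)\le\rho_n(f)\le3\Psi(f).\tag{4}$$

**(a)** Let $M$ be the model of $\hat f$, and let $\Delta=\sum_{A\in M}|\nu(A)|$, so that $|\nu(O_M)|\le\Delta$. On each $A\in M$,
$$\|h_{\hat\pi}-f\|_A\le2\|\hat f-f\|_A+|\nu(A)|.$$
On $O_M$, where $\hat f=0$, the error of $h_{\hat\pi}$ is at most $P_n(O_M)+P(O_M)\le2\|\hat f-f\|_{O_M}+\Delta$. By Lemma 7(b),
$$\|h_{\hat\pi}-f\|\le2\|\hat f-f\|+2C_0\kappa(\hat f)+2\xi.$$
Now apply (3), (4) and $\varphi_{m+1}\le\sqrt{2m}\,\varphi_1$.

**(b)** Let $t=\lceil n/m\rceil\le2n/m$. For $\theta\in\{0,1\}^{t\times m}$, let $f_\theta$ be the average of the uniform densities on the $t$ boxes
$$(2i,0,\dots,0)+\prod_{j}\big[0,\,1-\theta_{ij}/(2m)\big].$$
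These boxes are cells of a tree partition. Hence $R_n(f_\theta)\le\sqrt{t/n}$ and $\rho_n(f_\theta)\le3/\sqrt m$.

Suppose $\theta_{ij}\ne\theta'_{ij}$. In the $i$th translated unit cube, consider the points whose local coordinate $j$, and no other, exceeds $1-1/(2m)$. This set has volume at least $1/(4m)$. On it, one of $f_\theta,f_{\theta'}$ vanishes and the other is at least $1/t$. These sets are disjoint, so $\|f_\theta-f_{\theta'}\|$ is at least $1/(4tm)$ times the Hamming distance of $\theta$ and $\theta'$.

Changing one bit changes the law of the $n$ samples by at most $n/(2tm)\le1/2$ in total variation. By Assouad's lemma [2], every estimator has expected error at least $1/32$ at some $f_\theta$.

**(c)** Write $\Psi=\Psi(f)$. The trivial partition gives $\Psi\le2$. Start from a partition whose value is at most $2\Psi$.

Halving every cell by mass does not increase the bias. It multiplies $\sum_A\varphi_1(P(A))$ by at most $\sqrt2$, and repeated halving brings this sum to 1. Hence some $\pi$ has bias at most $2\Psi$ and
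$$\Psi/2\le\sum_A\varphi_1(P(A))\le2\Psi.$$

Halve each cell of positive mass once more, into $A^+$ and $A^-$. Put $\epsilon_A=\varphi_1(P(A))/(4P(A))\le1/4$. For signs $\theta_A$, let $g_\theta=(1\pm\theta_A\epsilon_A)f$ on $A^\pm$. Then $\|g_\theta-f\|\le\Psi/2$, and the refined partition shows that $\Psi(g_\theta)\le C\Psi$.

Flipping $\theta_A$ changes $g_\theta$ only on $A$, by $\varphi_1(P(A))/2$ in $\ell_1$. The $\chi^2$ divergence between the two densities is at most $\frac{16}3\epsilon_A^2P(A)\le1/(3n)$. By Pinsker's inequality, their $n$-sample laws are within $1/2$ in total variation. Assouad's lemma gives expected error at least $c\Psi$ at some $g_\theta$, and (4) completes the proof. ∎

### A.3 Proof of Theorem 3

Let $T$ attain $\Phi$. Partition $[0,1)$ into the maximal nodes outside $T$ and the nodes of $T$ that have length $2^{-J}$. The sum of their $s_u$ is at most $n^{-1/2}+\sqrt2\,s(T)$. A node of length $2^{-J}<2/n$ has $b_u\le|u|\le\sqrt2s_u$, so the sum of their $b_u$ is at most $b(T)+\sqrt2\,s(T)$.

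Pull this partition back by $F$, adding the zero-mass ray $\{F=1\}$ if it is nonempty. Theorem 1 gives
$$\mathbb E\|\hat f-f\|\le C\sqrt{d+1}\,(\Phi+n^{-1/2}).$$
For $d=0$, the same partition gives $\Psi(f)\le C(\Phi+n^{-1/2})$. In view of (4) and Theorem 2(a), it remains to show that $\Phi\le C(\mathbb E\,\mathcal H_d+n^{-1/2})$.

Let $g$ be natural. Let $Z$ consist of 0, 1 and the images of its breakpoints under $F$. If $u\notin T(Z)$, then $g$ is a single polynomial on $F^{-1}(u)$. Hence
$$b(T(Z))\le\|g-f\|.$$

Almost surely, no $F(X_i)$ equals 0, 1, or one of the countably many values at which $F$ is flat. Then, if all cuts have the form $\{x<\theta\}$, we have $N(Z)=\sum_A|\nu(A)|$. Bounded cells satisfy $|\nu(A)|\le\|g-f\|_A$, and at most two cells are unbounded. Thus
$$N(Z)\le\|g-f\|+2\sup|G|.$$
For a cut $\{x\le\theta\}$ at a sample, move $F(\theta)$ slightly to the right. This leaves $T(Z)$ unchanged and gives the same inequality up to an arbitrarily small error.

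Let $W_\lambda$ be the variable that Lemma 11 assigns to $T_\lambda$. By Lemma 10,
$$\int_0^1W_\lambda\,d\lambda\le N(Z)+C\,b(T(Z))\le C\|g-f\|+2\sup|G|.$$
The left side does not depend on $g$, and its mean is at least $c\Phi-C/\sqrt n$. Take the infimum over $g$ and then expectations, using $\mathbb E\sup|G|\le C/\sqrt n$. ∎

### A.4 Proof of Theorem 4

Given $\pi$, let $M$ consist of the cells with $P(A)\ge m/n$, each with degree 0. Then $\kappa_P(M)\le C\sum_{A\in\pi}\varphi_m(P(A))$. The remaining cells contribute at most
$$P_n(O_M)+P(O_M)\le2P(O_M)+\sum_{A\in M}|\nu(A)|.$$
By Lemma 7(b) and (1), for large enough $C$ the variable
$$\sup_\pi\sum_{A\in\pi}\big(|\nu(A)|-C\varphi_m(P(A))\big)$$
has nonpositive mean. Changing one sample changes it by at most $2/n$, so McDiarmid's inequality gives the claim. ∎

## Appendix B. Boxes and Partitions

### B.1 Proof of Lemma 5

**Symmetrization.** For a chain, let $\Lambda(\mu)=\sum_k\sqrt{v2^k\mu(U_k)/n}$. This is concave and increasing in $\mu$. For a constant $C_1$ chosen below, define
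$$\xi_0=\sup_{\text{chains}}\Big(\sum_k|\nu(B_k)|-2C_1\Lambda(Q)\Big)_+.$$
Let $P_n'$ be the empirical distribution of an independent sample. By Jensen's inequality,
$$\mathbb E\xi_0\le\mathbb E\sup\Big(\sum_k|(P_n-P_n')(B_k)|-2C_1\Lambda(P_n+P_n')\Big)_+.$$
The penalty is unchanged by swapping $X_i$ with $X_i'$, so we may insert independent uniform signs $\varepsilon_i$. Also, $2\Lambda(P_n+P_n')\ge\Lambda(P_n)+\Lambda(P_n')$, so the two samples can be separated.

Condition on the samples, identify each set with the indices of the samples it contains, and write $\varepsilon(B)=\sum_{i\in B}\varepsilon_i$. It suffices to show that
$$\mathbb E_\varepsilon\sup\Big(\sum_k|\varepsilon(B_k)|-C_1\sum_k\sqrt{v2^k|U_k|}\Big)_+\le C\sqrt n.\tag{5}$$

**Covering.** Discard the levels where $U_k$ is empty. Put $a_i=\lfloor\log_2(n/|U_i|)\rfloor$ and $w_i=n2^{-a_i}$. Then $|U_i|\le w_i<2|U_i|$ and $0=a_0\le a_1\le\cdots$.

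For a profile $a=(a_0,\dots,a_k)$, let $\mathcal B_a$ be the family of sets $B_k$ that occur in chains beginning with this profile. Let
$$H_a=v\sum_{i=0}^k2^i\,(1+k-i+a_k-a_i).$$
We claim that for $0<\eta\le1$, the family $\mathcal B_a$ has a cover of Hamming radius $\eta w_k$ and log-size at most $CH_a\log(e/\eta)$.

We use Haussler's theorem [22]: a class of VC dimension at most $V$, $V\ge1$, on $N$ points has a cover of Hamming radius $r$ and log-size at most $CV\log(2+N/r)$.

For this step only, write $U_{k+1}=B_k$. Let $r_i=\eta w_k2^{i-k-1}$ and $\tilde U_0=U_0$. For $i=0,\dots,k$, given $\tilde U_i$, fix an $r_i$-cover of the traces on $\tilde U_i$ of the class to which $U_{i+1}$ belongs. Choose from it a set $\tilde U_{i+1}$ within $r_i$ of $U_{i+1}\cap\tilde U_i$. Since $U_{i+1}\subseteq U_i$,
$$|\tilde U_{i+1}\triangle U_{i+1}|\le r_i+|\tilde U_i\triangle U_i|.$$
All these errors are therefore below $\eta w_k$, and $|\tilde U_i|\le2w_i$. Since $2w_i/r_i=2^{a_k-a_i+k-i+2}/\eta$, the logarithm of the number of choices at step $i$ is at most
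$$Cv2^i(1+k-i+a_k-a_i)\log(e/\eta).$$
Summing over $i$ proves the claim.

**Union bound.** Members of $\mathcal B_a$ have size at most $w_k$. Dudley's entropy bound [23] gives
$$\mathbb E\max_{B\in\mathcal B_a}|\varepsilon(B)|\le C\sqrt{w_kH_a}.$$
This maximum is a convex $\sqrt{w_k}$-Lipschitz function of the signs. By convex concentration [23], it exceeds its mean by more than $C\sqrt{w_ky}$ with probability at most $e^{-y}$.

For $x\ge0$, take $y=x+2k+1+a_k$, which is at most $x+2H_a$. Summing over the increments of the profile gives
$$\sum_ae^{-2k-1-a_k}=e^{-1}\sum_{k\ge0}\Big(\frac{e^{-2}}{1-e^{-1}}\Big)^k<1.$$
So with probability at least $1-e^{-x}$, every chain and every $k$ satisfy
$$|\varepsilon(B_k)|\le C\sqrt{w_kH_a}+C\sqrt{w_kx},\qquad a=(a_0,\dots,a_k).$$

**Summation.** Let $z_k=\sqrt{2^kw_k}$. We have $\sum_{i\le k}2^i(1+k-i)\le4\cdot2^k$ and $a_k-a_i=\log_2(w_i/w_k)\le2\sqrt{w_i/w_k}$. Hence
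$$\sqrt{w_kH_a/v}\le2z_k+\sqrt2\sum_{i\le k}2^{-(k-i)/4}\sqrt{z_iz_k}.$$
Since $2\sqrt{z_iz_k}\le z_i+z_k$, the sum of the right side over $k$ is at most $C\sum_kz_k$.

Finally, $\sqrt x\le2^{k/2}+x2^{-k/2}$ gives $\sum_k\sqrt{w_kx}\le\sum_kz_k+4x\sqrt n$. For large enough $C_1$, the supremum in (5) is thus at most $Cx\sqrt n$ with probability at least $1-e^{-x}$. Integrating over $x$ proves (5). ∎

### B.2 Proof of Lemma 6

Fix $N$ points. We use Sauer's lemma together with
$$\sum_{j\le V}\binom Nj\le10^V(1.1)^N\le10^Ve^{N/10}.$$

We first count the ways in which a model of weight at most $t$ can assign points and degrees to its boxes. There are at most $2^t$ sequences of weights. Each determines the degrees and the number $\ell$ of boxes, and $\ell m\le t$. The case $\ell=0$ is trivial.

Delete every cut that has no box on one of its sides. This leaves a tree with exactly $\ell$ cells, each containing one box. The assignment of points to cells is determined by three pieces of data:

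- the shape of the tree, with at most $4^\ell$ choices;
- the coordinates that are cut, with at most $m^\ell$ choices;
- the numbers $N_1,\dots,N_\ell$ of points in the cells, with $\binom{N+\ell-1}{\ell-1}\le10^\ell e^{(N+\ell)/10}$ choices.

Indeed, working down from the root, each cut sends to its lower side a known number of points, namely those smallest in the given coordinate.

Boxes have VC dimension $2m$, so the $i$th box has at most $10^{2m}e^{N_i/10}$ traces in its cell. Altogether there are at most $C^te^{N/5}$ assignments.

Given the assignments of two models, the values of $g-g'$ on the points lie in a fixed linear space of dimension at most $2t$. The positivity sets of such a space have VC dimension at most $2t$, and so give at most $10^{2t}e^{N/10}$ traces.

Thus $\mathcal Y_t$ has at most $C^te^{N/2}$ traces. Since $e^{1/2}<2$, shattering requires $N\le Ct$. ∎

### B.3 Proof of Lemma 7

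Let $\mathcal A_k$ consist of all Boolean combinations of five members of $\mathcal Y_{2^{k+1}}$. Lemma 6 and Sauer's lemma give $\mathrm{VC}(\mathcal A_k)\le C2^k$. Let $\xi_0$ be the variable in Lemma 5. Note that subcollections of models are models, and that the union of a model of weight at most $t$ belongs to $\mathcal Y_t$.

**Building a chain.** Let $Y=\{g>g'\}$, $D=D(M)+D(M')$ and $O=O_M\cup O_{M'}$. We may assume $D>0$. Choose $K$ with $2^{K-1}\le D<2^K$.

List the boxes of both models as $A_1,A_2,\dots$, with weights $D^{(i)}$, in nonincreasing order of $Q(A_i)/D^{(i)}$. Let $t_i=D^{(1)}+\dots+D^{(i)}$. Let $M_k\subseteq M$ and $M_k'\subseteq M'$ consist of the boxes with $t_i<2^k$, and put
$$U_k=O_{M_k}\cup O_{M_k'},\qquad B_k=Y\cap(U_k\setminus U_{k+1})\ \ (k<K),\qquad B_K=Y\cap U_K.$$

Outside $U_{k+1}$, the functions $g$ and $g'$ agree with their restrictions to $M_{k+1}$ and $M_{k+1}'$. So there $Y$ agrees with a member of $\mathcal Y_{2^{k+1}}$. Also $Y\in\mathcal Y_{2^K}$. Hence these sets form a chain, and the $B_k$ partition $Y$.

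**Bounding its penalty.** This step is a form of Stechkin's inequality. Let $q_l$ and $\sigma_l$ be the sums of $Q(A_i)$ and of $\sqrt{D^{(i)}Q(A_i)}$ over the indices with $2^l\le t_i<2^{l+1}$. Then $Q(U_k)\le Q(O)+\sum_{l\ge k}q_l$, so
$$\sum_{k\le K}\sqrt{2^kQ(U_k)}\le C\sqrt{D\,Q(O)}+C\sum_{l<K}\sqrt{2^lq_l}.$$

Let $\chi$ be the nonincreasing function equal to $\sqrt{Q(A_i)/D^{(i)}}$ on $(t_{i-1},t_i]$, where $t_0=0$. Its integral is $\sum_l\sigma_l$. Since $q_l\le\chi(2^l)\sigma_l$,
$$\sqrt{2^lq_l}\le\frac{2^l\chi(2^l)+\sigma_l}2\le\int_{2^{l-1}}^{2^l}\chi+\frac{\sigma_l}2.$$
Lemma 5 now yields
$$|\nu(Y)|\le C\Big(S_Q(M)+S_Q(M')+\sqrt{D\,Q(O)/n}\Big)+\xi_0.\tag{6}$$

**Removing $Q$.** Let $\Delta=\sum_{A\in M}|\nu(A)|$ and $\tau=D(M)/n$. Apply (6) with $M'=M$, once to the union of the boxes with $\nu(A)>0$ and once to the union of the others. This gives
$$\Delta\le C\big(S_Q(M)+\sqrt{\tau Q(O_M)}\big)+2\xi_0.$$

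For $\mu\in\{P,P_n\}$ and any set $A$, we have $Q(A)\le2\mu(A)+|\nu(A)|$. By Cauchy–Schwarz and $|\nu(O_M)|\le\Delta$,
$$S_Q(M)\le\sqrt2\,S_\mu(M)+\sqrt{\tau\Delta},\qquad Q(O_M)\le2\mu(O_M)+\Delta.\tag{7}$$
Thus $\Delta\le C\kappa_\mu(M)+C\sqrt{\tau\Delta}+2\xi_0$. Since $C\sqrt{\tau\Delta}\le(\Delta+C^2\tau)/2$, we obtain $\Delta\le C\kappa_\mu(M)+4\xi_0$, which is (b).

Substituting this into (7) gives $\kappa_Q(M)\le C(\kappa(M)+\xi_0)$. The right side of (6) is at most $C(\kappa_Q(M)+\kappa_Q(M'))+\xi_0$. Applying this to $\{g>g'\}$ and to $\{g'>g\}$ proves (a), with $\xi$ a constant multiple of $\xi_0$. ∎

## Appendix C. The Compare and Mix Routines

### C.1 Proof of Lemma 8

**The polytope.** An *action* at a block is a split, a label, or leaving it blank. Introduce a variable $y_{A,a}\ge0$ for each block $A$ and action $a$, subject to
$$\sum_ay_{A,a}=\mathbf 1\{A\text{ is the root}\}+\sum_{\text{splits }(A',a')\text{ producing }A}y_{A',a'}.$$
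The incidence vector of every plan is feasible.

Conversely, given a feasible $y$, start at the root. At each block $A$ that is reached, take action $a$ with probability proportional to $y_{A,a}$. A block occurs at most once in a plan, so induction from larger to smaller blocks shows that $(A,a)$ is used with probability $y_{A,a}$. The feasible set is therefore the convex hull of the plans, and each of its points can be sampled.

**The payoff.** Write $g=\sum_ug_u$ and $g'=\sum_{u'}g'_{u'}$ as sums of labeled pieces. The pieces of one plan have disjoint supports, and both integrands in $\Gamma$ vanish where $g=g'=0$. Checking at each point gives
$$\Gamma(g,g')=\sum_u\Gamma(g_u,0)+\sum_{u'}\Gamma(0,g'_{u'})+\sum_{u,u'}\big(\Gamma(g_u,g'_{u'})-\Gamma(g_u,0)-\Gamma(0,g'_{u'})\big).$$
The cost $\kappa$ is affine in the incidence vector, because $P_n(O_M)=1-\sum_{A\in M}P_n(A)$. Hence COMP is affine in each of the two incidence vectors.

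Its coefficients require integrals of $\mathrm{sgn}(p-p')(p+p')$ over a block or an intersection of two blocks. After rescaling to the unit cube, the integrand is bounded and has bounded variation along every axis-parallel line, with bounds depending only on $m$ and $d$. A Riemann sum with $L$ points per coordinate thus has error $O_{m,d}(1/L)$.

A plan has at most $n^m$ pieces. So in $n^{O(D_d)}$ operations we can list the coefficients, and we now check that each can be approximated to within $cn^{-2m-1}$ in the same bound. Taking $L=O_{m,d}(n^{2m+1})$ already gives polynomial time. For the stated exponent, note that when $d=0$ the integrals are explicit. When $d=1$ they are integrals of affine functions over a box cut by a halfspace, and are again explicit. When $d\ge2$, the Riemann sum has $n^{O(m^2)}$ terms and $m^2\le2D_d$.

This yields rational coefficients of $O_{m,d}(\log n)$ bits whose payoff is within $1/n$ of COMP on all pairs of plans.

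**The program.** By antisymmetry and the minimax theorem, the exact game has value 0. The rounded game therefore has value at most $1/n$. Dualizing the inner maximum in $\min_{y'}\max_y$ gives a linear program of size $n^{O(D_d)}$. MIX solves it and samples $\hat f$ from the optimal $y'$. Against any plan, the exact expected payoff is at most $2/n$. ∎

### C.2 Proof of Lemma 9

Let $\psi=\mathrm{sgn}(g-\hat f)$. Then
$$\Gamma(g,\hat f)=\int\psi\,d\nu+\int\psi\,(f-g)\,dx+\tfrac12\|g-\hat f\|.$$
By Lemma 7(a),
$$\mathrm{COMP}(g,\hat f)\ge\tfrac12\|g-\hat f\|-\|g-f\|-3C_0\kappa(g)+C_0\kappa(\hat f)-\xi.$$
Average over $\hat f$, apply Lemma 8, and use $\|\hat f-f\|\le\|\hat f-g\|+\|g-f\|$. ∎

## Appendix D. The Hindsight Oracle

### D.1 Proof of Lemma 10

Let $\beta_u$ be $b_u$ minus the sum of $b_{u'}$ over the children $u'$ of $u$, if any. Then $b(T)=\sum_{u\notin T}\beta_u$. Therefore $\Phi_\lambda(T)=\lambda s(T)+b(T)$ satisfies
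$$\Phi_\lambda(T\cup T')+\Phi_\lambda(T\cap T')=\Phi_\lambda(T)+\Phi_\lambda(T').\tag{8}$$

Let $T_\lambda$ minimize $\Phi_\lambda$, with ties broken in a fixed order. The minimum is piecewise linear in $\lambda$, with slope $s(T_\lambda)$ except at finitely many points. It equals 0 at $\lambda=0$, as the full tree shows, and equals $\Phi$ at $\lambda=1$. This proves the identity.

Now fix $T$, and minimize $\lambda s(T'\setminus T)+b(T')=\Phi_\lambda(T')-\lambda s(T)$ over subtrees $T'\supseteq T$. By (8) and the optimality of $T_\lambda$, replacing $T'$ by $T'\cup T_\lambda$ does not increase this quantity. So some minimizer contains $T_\lambda$, and the slope of the minimum is at least $s(T_\lambda\setminus T)$ except at finitely many points.

This minimum equals 0 at $\lambda=0$ and is at most $b(T)$ at $\lambda=1$. Integrating its slope proves the inequality. ∎

### D.2 Proof of Lemma 11

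Let $\omega(u)$ be the oscillation of $G$ on the closure of $u$. Condition on the number of samples in $u$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality inside $u$. Together with the binomial variance, this gives
$$\mathbb E\,\omega(u)^2\le Cs_u^2.\tag{9}$$

A *leaf* of $T_0$ is a node of $T_0$ with no child in $T_0$. Select each leaf with probability $p$, a small constant fixed below, independently of the other leaves and of the samples. Let $Z_1$ consist of 0, 1 and the midpoints of the selected leaves. Let $T_1$ consist of the selected leaves and their ancestors. Every node of $T_0$ contains a leaf, so
$$\mathbb E\,s(T_1)\ge p\,s(T_0).\tag{10}$$

**The set $Z_1$ has large noise.** Fix the selection. The gaps $I$ of $Z_1$ have lengths at least $2^{-J-1}\ge1/(2n)$, and at most one is longer than $1/2$. By (2), the mean of $N(Z_1)$ is at least $c\sum_I\sqrt{|I|/n}-C/\sqrt n$.

Split each gap $I$ into maximal dyadic intervals. There are at most two of each length, so the square roots of their lengths sum to at most $7\sqrt{|I|}$. Together these intervals form a dyadic partition of $[0,1)$.

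Every $u\in T_1$ has a point of $Z_1$ in its interior, and so must be halved to reach this partition. Halving $u$ raises the sum of square roots of lengths by $(\sqrt2-1)\sqrt{|u|}$. Hence $(\sqrt2-1)s(T_1)\le7\sum_I\sqrt{|I|/n}$. Averaging over the selection, for an absolute constant $c_1>0$,
$$\mathbb EN(Z_1)\ge c_1\,\mathbb E\,s(T_1)-C/\sqrt n.\tag{11}$$

**The selected leaves oscillate little.** Call a node of $T_0$ *crowded* if it contains more than $1/p$ leaves. A crowded node lies in $T_1$ with probability at least $1-1/e$.

Every leaf lies in a maximal uncrowded node $u$, which is either the root or a child of a crowded node. By Cauchy–Schwarz, the leaves $\ell\subseteq u$ satisfy $\sum_\ell s_\ell\le s_u/\sqrt p$. With (9), this gives
$$\mathbb E\sum_{\ell\text{ selected}}\omega(\ell)\le Cp\sum_\ell s_\ell\le C\sqrt p\,\big(n^{-1/2}+\mathbb E\,s(T_1)\big).\tag{12}$$

**Comparing $Z_1$ with any $Z$.** By the triangle inequality, $N(Z_1)\le N(Z\cup Z_1)$. Insert the selected midpoints into $Z$ one at a time. Inserting $y$ raises the noise by at most $2|G(y)-G(z)|$, where $z$ is either of its two neighbors.

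If the leaf $\ell$ of $y$ already contains a point, the increase is at most $2\omega(\ell)$. Otherwise, let $u\supseteq\ell$ be the largest node that contains no current point. It is not the root, since $0\in Z$. Its parent $u^*$ contains a neighbor of $y$, so the increase is at most $2\omega(u^*)$. This $u$ lies in $T_0\setminus T(Z)$, and it is charged only once because it now contains $y$. Thus
$$N(Z_1)\le N(Z)+2\sum_{\ell\text{ selected}}\omega(\ell)+2\sum_{u\in T_0\setminus T(Z)}\omega(u^*).\tag{13}$$

**Conclusion.** For a constant $L$, and with $\mathbb E_{\rm sel}$ averaging over the selection only, define
$$W=\mathbb E_{\rm sel}\Big[N(Z_1)-2\sum_{\ell\text{ selected}}\omega(\ell)\Big]-2\sum_{u\in T_0,\ u\ne[0,1)}\big(\omega(u^*)-Ls_u\big)_+.$$
By (13), $W\le N(Z)+2L\,s(T_0\setminus T(Z))$ for every $Z$. By (9),
$$\mathbb E\big(\omega(u^*)-Ls_u\big)_+\le\frac{\mathbb E\,\omega(u^*)^2}{4Ls_u}\le\frac{Cs_u}L.$$

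Choose $p$ so that $2C\sqrt p\le c_1/2$, with $C$ as in (12). Then (10), (11) and (12) give
$$\mathbb EW\ge\Big(\frac{c_1p}2-\frac CL\Big)s(T_0)-\frac C{\sqrt n}.$$
A large enough absolute constant $L$ completes the proof. ∎
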